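# Limits of Distribution Theory for Locally Studentized SiZer

Claude

*Autonomous unpublished manuscript*

Hannig and Marron calibrated SiZer by Gaussian extreme value theory and left open the effect of estimating the variance locally. We determine this effect for equally spaced Gaussian regression, with slopes studentized by the local residual mean square, boundaries ignored, and pixel grids no finer than in their asymptotics. Let $\nu$ be the effective sample size and $g$ the number of pixels in a row. Their cutoff has the intended limiting size exactly when $\nu/(\log g)^2\to\infty$. Student quantiles with about $3.07\nu$ degrees of freedom lower the exponent to $3/2$, and no choice of degrees of freedom depending only on the bandwidth does better. We derive an explicit extreme value law that holds down to bounded $\nu$, where the cutoff grows like $\exp\{c(\log g)^{2/3}\}$. A matching minimax bound over heteroscedastic alternatives shows that no test avoids this growth.

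KEY WORDS: Cluster index; Effective sample size; Minimax testing; Scale space; Studentization.

## 1. INTRODUCTION

SiZer (Chaudhuri and Marron 1999) displays the locations and bandwidths at which a kernel smooth has a significant slope. Each pixel compares an estimated slope with its standard error, and each row of $g$ pixels corresponds to one bandwidth. In regression the standard error is estimated locally, so that the noise level may vary with location. A pixel is tested whenever the effective sample size $\nu$ of its window is at least 5.

Hannig and Marron (2006), henceforth HM, obtained simultaneous cutoffs by treating the test statistics as a Gaussian field and applying the theory of Hsing, Hüsler, and Reiss (1996). Their simulations showed too many false positives at fine scales, which they attributed to the local variance estimate. Substituting Student quantiles made the procedure too conservative to use. A proper account of this "$t$ effect" is the third of their open problems.

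This article gives such an account, and shows how far calibrations of the HM type can be improved. We work with equally spaced Gaussian data, the local residual variance estimate, and the grid condition (2) below. There are three findings.

First, there is an explicit extreme value law for the studentized map, valid for all bandwidths at least as large as the design spacing. The HM formula for the cluster index survives, but its constant 3 becomes a function that tends to 1 at the finest scales. The marginal tail changes much more. For a fixed bandwidth of $h$ design spacings, the correct cutoff is
$$\exp\Big\{(1+o(1))\Big(\frac{3\log g}{8h}\Big)^{2/3}\Big\}.$$
This is far above the Gaussian cutoff, and far below the Student cutoff for any fixed number of degrees of freedom.

Second, the law determines where the simpler calibrations fail. Gaussian quantiles require $\nu\gg(\log g)^2$. Student quantiles, with degrees of freedom determined by the bandwidth, reach $\nu\gg(\log g)^{3/2}$ and no further. The degrees of freedom that achieve this are about $3.07\nu$. The natural choice $\nu-1$ drives the size to 0 when $\nu\ll(\log g)^2$, which agrees with the experience of HM.

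Third, the large cutoffs are unavoidable if sensitivity is measured against the local noise level. We construct smooth heteroscedastic alternatives whose true signal-to-noise ratio lies just below the cutoff, and which no test can distinguish from white noise.

Several earlier results are related. That Student and normal tails separate when $u^4$ is comparable to the degrees of freedom is classical, and suggests the first threshold. Worsley (1994) treated $t$ fields with independent numerator and denominator, a structure that is absent here. Erdős and Rényi (1970) and Kabluchko and Wang (2014) found transitions at logarithmic window lengths for scans that are not studentized. Köhne and Mies (2025) review the minimal window lengths needed in Gaussian approximations to multiscale statistics, and avoid them by changing the statistic.

The closest work on local variances is that of Pein, Sieling, and Munk (2017). They scan $F$ statistics with simulated critical values, and obtain optimal detection rates, up to constants, for segments of at least logarithmic length. Enikeeva, Munk, and Werner (2018) give sharp detection constants for a bump accompanied by a known, vanishing increase in variance. For SiZer we obtain both the null law and a sharp detection boundary, including windows of logarithmic and smaller length. We know of no earlier result of either kind in that range for a kernel-studentized statistic.

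Section 2 develops the distribution theory. Section 3 gives the limits on size and power, and Section 4 lists open questions. Proofs are in the Appendix.

## 2. STUDENTIZED DISTRIBUTIONS

### 2.1 The Studentized SiZer Statistic

Following HM, we ignore boundaries. The data are independent Gaussian variables $Y_i$, $i\in\mathbb Z$, which are identically distributed under the null hypothesis. For a bandwidth $h$, put
$$x_i=i/h,\quad k_i=e^{-x_i^2/2},\quad \nu=\sum k_i,\quad \nu_2=\sum k_ix_i^2,\quad \omega=\sum k_i^2x_i^2 .$$
Sums run over $\mathbb Z$, and $\nu\approx\sqrt{2\pi}\,h$ is the effective sample size. The local linear fit at an integer $t$ has slope and residual sum of squares
$$\hat b_t=\nu_2^{-1}\sum k_ix_iY_{t+i},\qquad \mathrm{RSS}_t=\min_{a,b}\sum k_i(Y_{t+i}-a-bx_i)^2 .$$
The test statistic is
$$T_t=\frac{\nu_2\hat b_t}{(\omega\,\mathrm{RSS}_t/\nu)^{1/2}}. \tag{1}$$
HM do not specify a variance estimator. Theorems 1–3 concern (1), and do not cover variants that smooth the variance estimates again. The lower bound in Theorem 4 covers every procedure.

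The pixels are at $\Delta,2\Delta,\dots,g\Delta$, where $\Delta$ is a positive integer. All limits are along sequences of triples $(g,h,\Delta)$ such that, for some fixed $c_0>0$,
$$g\to\infty,\qquad h\ge1,\qquad \Delta\sqrt{\log g}/h\ge c_0. \tag{2}$$
HM hold the last ratio constant. Condition (2) also allows coarser grids and bounded bandwidths.

### 2.2 Row-Wise Extreme Value Theory

It is convenient to index cutoffs by a parameter $\tau>0$. Define
$$p_i=\frac{\tau k_i}{1+\tau k_i},\quad N=\sum p_i,\quad M=\sum p_ix_i^2,\quad Q=\sum p_i^2x_i^2,\quad \gamma=\frac{M}{\tau\nu_2},$$
and
$$u(\tau)^2=\frac{\nu\nu_2}{\omega}\,\frac{1-\gamma}{\gamma},\qquad I(\tau)=\frac12\sum\log(1+\tau k_i). \tag{3}$$
Both $u$ and $I$ increase continuously from 0 to $\infty$. The role of the normal tail is taken by
$$\Lambda(\tau)=\frac{\tau}{N}\Big\{\frac{2\nu\nu_2(1-\gamma)}{\pi Q}\Big\}^{1/2}e^{-I(\tau)}. \tag{4}$$
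With $D_i=p_ix_i^2-Mk_i/\nu$, put
$$\kappa(\tau)=\frac1{I}\Big[\frac Q2+\frac NQ\sum(1-p_i)D_i^2+\frac1Q\Big(\sum p_iD_i\Big)^2\Big],$$
$$\theta(\tau)=2\Phi\Big(\sqrt{\kappa(\tau)\log g}\;\frac{\Delta}{2h}\Big)-1. \tag{5}$$
The HM cluster index, which we denote by $\theta_0$, is (5) with $\kappa=3$.

**Theorem 1.** Under the null hypothesis and (2),
$$\sup_{\tau>0}\Big|P\Big[\max_{j\le g}|T_{j\Delta}|\le u(\tau)\Big]-\exp\{-g\,\theta(\tau)\Lambda(\tau)\}\Big|\to0 .$$
Along any sequence with $I\to\infty$, we have $P[|T_0|>u(\tau)]\sim\Lambda(\tau)$. Along such a sequence $\kappa\to3$ if $\tau\to0$, and $\kappa\to1$ if $\tau\to\infty$.

The proof describes a typical false positive. Near it, the data behave like independent variables with means proportional to $p_ix_i$ and variances $1-p_i$. For small $\tau$ this is an unusually large slope. For large $\tau$ it is a stretch of observations that happen to lie almost exactly on a line.

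Formula (4) is of saddlepoint type; compare Lieberman (1994). For large $\tau$ its exponent is that of a small ball probability for a weighted sum of squares; compare Lifshits (1997).

### 2.3 Global Extreme Value Theory

The asymptotic independence of rows found by HM persists, provided that each row is given its own tail and cluster index.

**Theorem 2.** Fix $r\ge1$ and $0<d<1$. Suppose that the bandwidths $hd^l$, $l=1,\dots,r$, all satisfy (2), and mark the quantities of row $l$ by a subscript. Under the null hypothesis,
$$P\big[|T_{j\Delta,l}|\le u_l(\tau_l)\text{ for all }j\le g,\ l\le r\big]-\exp\Big\{-g\sum_{l=1}^r\theta_l(\tau_l)\Lambda_l(\tau_l)\Big\}\to0,$$
uniformly in $\tau_1,\dots,\tau_r>0$.

### 2.4 Proposed Cutoffs

For row-wise inference, take any solution $\tau_\alpha$ of
$$g\,\theta(\tau)\Lambda(\tau)=-\log(1-\alpha) \tag{6}$$
and use the cutoff $u(\tau_\alpha)$. For global inference, divide the right side of (6) by $r$ and solve in each row. By Theorems 1 and 2, both procedures have limiting size $\alpha$. Neither needs simulation.

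The growth of the cutoffs is described by
$$F(\tau)=\frac1{\sqrt{2\pi}}\int\log(1+\tau e^{-x^2/2})\,dx,\qquad H(\tau)=2^{3/2}\Big(\frac{\tau}{F(\tau)}-1\Big).$$

**Corollary 1.** Assume (2), and let $u=u(\tau)$ be any row-wise cutoff whose size converges to a number in $(0,1)$. Then $I(\tau)\sim\log g$, and:

(a) If $\nu/\log g\to\infty$, then $u^2\sim2\log g$.

(b) If $2\log g/\nu\to F(\tau_0)$ with $0<\tau_0<\infty$, then $u^2\sim\nu H(\tau_0)$.

(c) If $\nu/\log g\to0$, then $\log(u/\sqrt h)\sim\{3\log g/(8h)\}^{2/3}$.

## 3. LIMITS OF IMPROVEMENT

### 3.1 Size

Let $G_f$ be the Student distribution function with $f\in[1,\infty]$ degrees of freedom, where $G_\infty=\Phi$. Consider the row-wise cutoff
$$C_f=G_f^{-1}\big((1-\alpha/2)^{1/(\theta_0g)}\big).$$
The HM cutoff is $C_\infty$. Put
$$\Psi(y)=1-(1-\alpha/2)^{2e^y}.$$
The intended limiting size is $\Psi(0)=\alpha-\alpha^2/4$, which is slightly below $\alpha$ because HM combine the two tails by Bonferroni's inequality. Define
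$$a_1=2^{-1/2}-(2/3)^{3/2},\qquad a_2=\tfrac58-5\cdot3^{-3/2}+2^{-3/2},$$
$$c_*=\frac1{2a_1}\approx3.072,\qquad c_\dagger=\tfrac83a_1^2-4a_2\approx.0054 .$$

**Theorem 3.** Under (2), the size $P[\max_{j\le g}|T_{j\Delta}|>C_f]$ behaves as follows.

(a) If $\nu/(\log g)^2\to\lambda\in(0,\infty]$ and $f/\nu\to c\in(0,\infty]$, it tends to $\Psi\{(c_*^{-1}-c^{-1})/\lambda\}$.

(b) If $\nu/(\log g)^2\to0$, it tends to 1 for $f=\infty$ and to 0 for $f=\nu-1$. If $h$ is fixed, it tends to 0 for every fixed finite $f$.

(c) If $f=c_*\nu$ and $\nu/(\log g)^{3/2}\to\lambda\in(0,\infty]$, it tends to $\Psi(-c_\dagger/\lambda^2)$.

(d) For every rule $f=f(h)$ and every $K>0$, there is a sequence satisfying (2) and $\nu\ge K(\log g)^{3/2}$ along which it does not tend to $\Psi(0)$.

By (a) and (b), applied to subsequences, the HM cutoff has its intended size if and only if $\nu/(\log g)^2\to\infty$. Consistency of the variance estimate, which needs only $\nu\to\infty$, is therefore insufficient.

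Parts (c) and (d) identify $3/2$ as the best exponent for a Student correction determined by the window. Because $c_\dagger$ is small, the rule $f=c_*\nu$ deteriorates slowly near that boundary.

### 3.2 Power

Corollary 1(c) raises the question of whether a different variance estimate, or a different test altogether, could be much more sensitive. To make this precise, let $Y_i\sim N(\mu_i,\sigma_i^2)$ be independent, with $\mu$ bounded and $0<\sigma_i\le1$. The population version of (1) is
$$\mathcal T_t=\frac{\nu_2\hat b_t(\mu)}{(\omega B_t/\nu)^{1/2}},\qquad B_t=\mathrm{RSS}_t(\mu)+\sum k_i\sigma_{t+i}^2 .$$
Let $\mathcal A(u)$ be the set of $(\mu,\sigma)$ for which some pixel $t$ satisfies
$$|\mathcal T_t|\ge u\quad\text{and}\quad \max_ik_i\sigma_{t+i}^2\le B_t/(\log g)^{1/4}. \tag{7}$$
The second condition prevents a single observation from dominating the local noise.

**Theorem 4.** Assume (2), fix $0<\varepsilon<1$, and define $\tau_\pm$ by $I(\tau_\pm)=(1\pm\varepsilon)\log g$.

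(a) Let a sequence of tests have size at most $\alpha+o(1)$ for iid $N(0,1)$ data. Then its infimal power over $\mathcal A(u(\tau_-))$ is at most $\alpha+o(1)$.

(b) The row-wise test defined by (6) has power tending to 1 uniformly over $\mathcal A(u(\tau_+))$.

Thus all three rates in Corollary 1, with their constants, are minimax for these classes. The alternatives used in (a) are translates of
$$\mu_i=\sqrt{N/Q}\;p_ix_i,\qquad \sigma_i^{-2}=1+\tau k_i, \tag{8}$$
with $\tau=\tau_-$. The mean has one smooth oscillation, and the precision has one Gaussian bump of width $h$. For fixed $h$, signal-to-noise ratios larger than every power of $\log g$ can therefore be undetectable. The construction depends on heteroscedasticity. If the variance is known to be constant, it can be estimated by pooling.

## 4. FUTURE WORK

Three questions are not settled here.

1. The results are asymptotic. Convergence may be slow for bounded $\nu$, and the accuracy of (6) and of $f=c_*\nu$ at typical grid sizes needs numerical study.
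2. The null theory assumes constant variance and Gaussian errors. Varying null variance, other error laws, random designs, and boundaries remain to be treated.
3. The constants for other variance estimators, and for the curvature version of SiZer, remain to be found.

## APPENDIX: PROOFS

Under the null hypothesis we may take $Y_i\sim N(0,1)$. Products of sequences are coordinatewise, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell^2(\mathbb Z)$. Constants in $\lesssim$ and $\asymp$ do not depend on $g$, $h$, $\tau$, or the pixel.

### A.1 Orders of Magnitude

Put $\bar\tau=\min(\tau,1)$, $R=\{2\log(e+\tau)\}^{1/2}$, and $X_i=1+|x_i|$. Then $p_i\asymp\bar\tau$ for $|x_i|\le R$, and $p_i\lesssim\bar\tau e^{-(x_i^2-R^2)/2}$ elsewhere. Also $\tau k(1-p)=p$, so that $1-\gamma=\sum kpx^2/\nu_2$. Summation gives, for $h\ge1$ and fixed $j\ge0$,
$$\begin{gathered}\nu\asymp\nu_2\asymp\omega\asymp h,\quad 1-\gamma\asymp\bar\tau,\quad N\asymp\bar\tau hR,\quad M\asymp I\asymp\bar\tau hR^3,\\ Q\asymp\bar\tau I,\quad u^2\asymp h\tau/R^3,\quad \sum pX^je^{2|x|/R}\lesssim\bar\tau hR^{j+1}.\end{gathered}\tag{A.1}$$
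It follows that $\Lambda\asymp(1+\tau)R^{-1}I^{-1/2}e^{-I}$ and $\log(1+\tau)\lesssim1+I^{2/3}$. Hence $\Lambda$ is bounded below when $I$ is bounded, and
$$\log\Lambda\sim-I,\qquad N\gtrsim I^{1/3}\qquad\text{when }I\to\infty. \tag{A.2}$$

Define $w=\sqrt{\tau k}\,(p-1+\gamma)$. Then
$$\tau k\gamma^2\lesssim p,\qquad |w|\lesssim\bar\tau\sqrt p. \tag{A.3}$$
For $\tau\le1$, this holds because $\tau k\le2p$ and both $p$ and $1-\gamma$ lie in $[0,\tau]$. For $\tau\ge1$, use $\tau k(1-p)^2\le p$ and $\tau k\gamma^2\lesssim kR^6/\tau\lesssim k\le2p$.

Next, $\kappa\asymp1$. The upper bound follows from $(1-p)D^2\lesssim p^2X^4$ and $|\sum pD|\lesssim\bar\tau M$. The term $Q/2$ gives the lower bound unless $\tau$ is small. For small $\tau$, it follows from $|D_i|\gtrsim\tau$ on a fixed neighborhood of $x=0$. In particular, $\theta$ is bounded below under (2), and (6) has a solution.

We need two sets of limits, both with $I\to\infty$.

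*Bounded $\tau$.* Here $h\to\infty$. A sum over the $x_i$ differs from $h$ times the corresponding integral by at most the total variation of the summand. Integration by parts gives $\int px^2dx=\sqrt{2\pi}F$. Therefore
$$I=\tfrac12\nu F(\tau)+O(\tau),\qquad u^2=\nu H(\tau)+O(\tau). \tag{A.4}$$
If $\tau\to0$, then $N\sim2I\sim u^2\sim\tau\nu$, $Q\sim\tau^2\omega$, and $\nu_2(1-\gamma)\sim\tau\omega$. Moreover,
$$\sum(1-p)D^2\sim\tau^2h\int e^{-x^2}(x^2-1)^2dx\sim\tfrac32\tau^2\omega,$$
and the other two terms of $\kappa$ are $O(\tau)$. Thus
$$\kappa\to3,\qquad \Lambda\sim\sqrt{2/\pi}\;u^{-1}e^{-I}. \tag{A.5}$$

*Large $\tau$.* Let $\tau\to\infty$. On the scale $y=x/R$, the mesh tends to 0 and $p$ tends to the indicator of $|y|<1$. Hence
$$I\sim hR^3/3,\qquad M\sim Q\sim2hR^3/3. \tag{A.6}$$
Also $\sum(1-p)D^2\lesssim\sum(1-p)p^2x^4+hR^6/\tau=o(hR^5)$, and $\sum pD=Q-M\sum pk/\nu=o(hR^3)$. Thus $\kappa\to1$.

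### A.2 The Data Given an Exceedance

We use a change of measure in the spirit of Siegmund and Yakir (2000). By (3), the event $|T_t|>u(\tau)$ is the event $q_t>0$, where
$$q_t(Y)=\frac\tau2\Big[\frac{\gamma\nu_2}{1-\gamma}\hat b_t^2-\mathrm{RSS}_t\Big]=\frac12\max_{a,b}\Big[Mb^2-\tau\sum k_i(Y_{t+i}-a-bx_i)^2\Big].$$

Let $v=px$ and $\mathbf e=v/\sqrt Q$. For $Y=v$ and $t=0$ the maximizer is $(a,b)=(0,1)$, so the gradient of $q_0$ at $v$ is $\tau k(x-v)=v$. Consequently,
$$q_0(z\mathbf e+y)=z^2/2+q_0(y)\qquad\text{if }\langle y,\mathbf e\rangle=0.$$
Such a $y$ has $q_0(y)\le0$. Otherwise $q_0$ would be positive definite on a plane, and every plane contains a nonzero vector with $\hat b_0=0$.

Let $Z_i\sim N(0,1)$, $A\sim N(0,1/N)$, and a standard exponential $V$ be independent. Put
$$W=pA+\sqrt{1-p}\,Z,\quad W^\perp=W-\langle W,\mathbf e\rangle\mathbf e,\quad S=-2q_0(W^\perp),\quad Y^*=\sqrt{S+2V}\,\mathbf e+W^\perp .$$
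Then $S\ge0$ and $q_0(Y^*)=V$.

**Lemma 1.** Suppose that $I\to\infty$. Uniformly over measurable sets $\mathcal B=-\mathcal B$,
$$P[q_0>0,\,Y\in\mathcal B]=\Lambda\{P[Y^*\in\mathcal B]+o(1)\}, \tag{A.7}$$
$$P[q_0>0,\,Y\in\mathcal B]\lesssim\Lambda\{P[Y^*\in\mathcal B,\,S\ge N/2]+I^{-2}\}. \tag{A.8}$$
Also, $P[|q_0|\le1/g]\lesssim\Lambda\sqrt{N/g}$.

*Proof.* Gaussian integration gives
$$e^{q_0(Y)}=\frac{\tau\sqrt{\nu\nu_2(1-\gamma)}}{2\pi}\iint\exp\Big\{\frac{Mb^2}2-\frac\tau2\sum k(Y-a-bx)^2\Big\}\,da\,db .$$
Completing squares shows that the integrand is $e^{-I-Na^2/2}$ times the likelihood ratio of independent $N(p_i(a+bx_i),1-p_i)$ variables to white noise. The integral over $a$ produces $A$. Substituting $z=b\sqrt Q+\langle W,\mathbf e\rangle$, we obtain for every measurable $\mathcal B$
$$P[Y\in\mathcal B]=\frac{\Lambda\sqrt N}2\,E\int\mathbf 1_{\mathcal B}(z\mathbf e+W^\perp)\,e^{-(z^2-S)/2}\,dz .$$
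The set $\{z:|z^2-S|\le2/g\}$ has length $O(g^{-1/2})$, which proves the last assertion. For symmetric $\mathcal B$, the same identity gives
$$P[q_0>0,\,Y\in\mathcal B]=\Lambda\,E\Big[\Big(\frac N{S+2V}\Big)^{1/2};\ Y^*\in\mathcal B\Big]. \tag{A.9}$$

It remains to show that $S$ is close to $N$. We record a formula that is also needed later. Subtracting the line $(1-\gamma)(A+\beta x)$ from $\beta v+W$, and multiplying by $\sqrt{\tau k}$, leaves
$$\tilde Y=\beta wx+U,\qquad U=\sqrt p\,Z+Aw.$$
For an integer $t$, put $s=t/h$ and
$$m=e^{sx-s^2/2},\qquad \phi^s=\sqrt{k/\nu}\;m,\qquad \psi^s=\sqrt{k/\nu_2}\;m\,(x-s).$$
Since $k_{i-t}=k_im_i$, and subtracting a line does not change $\mathrm{RSS}_t$,
$$2q_t(\beta v+W)=\beta^2M(1-\gamma)+2\beta\sqrt{\gamma M}\langle\psi^s,\tilde Y\rangle+\frac{\langle\psi^s,\tilde Y\rangle^2}{1-\gamma}+\langle\phi^s,\tilde Y\rangle^2-\sum m\tilde Y^2. \tag{A.10}$$
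The Cauchy–Schwarz inequality and (A.3) give, for $y\in\ell^2$,
$$\operatorname{var}\langle y,W\rangle\le\|y\|^2,\qquad \operatorname{var}\langle y,U\rangle\lesssim\bar\tau\|y\|^2. \tag{A.11}$$

Taking $\beta=t=0$ in (A.10), we find
$$S=\sum pZ^2+2A\sum\sqrt p\,wZ+A^2\|w\|^2+\langle W,\mathbf e\rangle^2-\langle\phi^0,U\rangle^2-\frac{\langle\psi^0,U\rangle^2}{1-\gamma}.$$
Every term after the first is bounded in each $L^j$. Therefore $E|S-N|^j\lesssim N^{j/2}$ for each fixed $j$.

The weight in (A.9) thus tends to 1 in probability, and it is at most $\sqrt2$ when $S\ge N/2$. Its expectation over $\{S<N/2\}$ is at most
$$\sqrt N\,E(2V)^{-1/2}\,P[S<N/2]\lesssim N^{-6}\lesssim I^{-2}.$$
This proves (A.7) and (A.8). ∎

### A.3 The Shape of a Cluster

**Lemma 2.** Suppose that $I\to\infty$ and $\sqrt{\kappa I}\,\Delta/h\to\zeta\in(0,\infty)$. Given $q_0>0$, the sequence $(q_{j\Delta})_{j\ge0}$ converges in finite-dimensional distributions to
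$$\big(V+j\zeta\xi-j^2\zeta^2/2\big)_{j\ge0},$$
where $\xi$ is standard normal and independent of $V$.

*Proof.* By (A.7) we may evaluate the $q_t$ at $Y^*$. Write $Y^*=\beta v+W$. The proof of Lemma 1 shows that $\beta/\beta_0\to1$ in probability, where
$$\beta_0^2=N/Q\asymp1/(\bar\tau R^2).$$
Fix $t=j\Delta$ with $j\ge1$. Then $s\asymp I^{-1/2}$, so $h\to\infty$ and $sR\asymp N^{-1/2}\to0$.

Write $m=1+sx+\delta$, where $|\delta|\lesssim s^2X^2e^{s|x|}$. In $\ell^2$ we have $\phi^s=\phi^0+s\phi'+O(s^2)$ and $\psi^s=\psi^0+s\psi'+O(s^2)$, with
$$\phi'=\sqrt{k/\nu}\;x,\qquad \psi'=\sqrt{k/\nu_2}\,(x^2-1).$$
The vector $wx$ is orthogonal to $\phi^0$ and $\psi'$ by parity. It is orthogonal to $\phi'$ and $\psi^0$ because $\sum kx^2(p-1+\gamma)=0$. Since $\|wx\|\lesssim\bar\tau\sqrt I$,
$$|\langle\phi^s,wx\rangle|+|\langle\psi^s,wx\rangle|\lesssim s^2\bar\tau\sqrt I. \tag{A.12}$$
We now sort the contributions of (A.10) to $q_t-q_0$.

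*The squared inner products.* By (A.11) and (A.12), each inner product is $O_P(\sqrt{\bar\tau})$ at $s=0$ and changes by $O_P(s\sqrt{\bar\tau})$. The contribution is $O_P(s)$.

*The remaining terms in $\beta^2$.* These equal
$$\beta^2\Big[\sqrt{\gamma M}\langle\psi^s,wx\rangle-\tfrac12\sum\delta w^2x^2\Big].$$
The bracket is nonrandom and is $O(\bar\tau R^2s^2I)$. The contribution is a bounded constant plus $o_P(1)$.

*The remaining terms linear in $U$.* These equal
$$s\beta\big\langle\sqrt{\tau k}\,\{(1-p)x^2-\gamma\},U\big\rangle+\beta\sqrt{\gamma M}\langle\psi^s-\psi^0-s\psi',U\rangle-\beta\langle\delta wx,U\rangle.$$
By (A.1), (A.3), and (A.11), the last two terms are $O_P(s)$ and $O_P(sR)$. Since $\nu_2/\nu\to1$, replacing $\gamma$ by $\gamma\nu_2/\nu$ in the first term changes it by $o_P(s\sqrt I)$. It then equals $s\beta\langle D,W\rangle$, because $\sum D_i=0$. Finally, $\beta$ may be replaced by $\beta_0$, since $s\beta_0\langle D,W\rangle=O_P(1)$.

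*The term in $U^2$.* We have
$$-\tfrac12\sum(m-1)U^2=-\tfrac s2\sum px(Z^2-1)-\tfrac12\sum\delta p+O_P(sR).$$
Indeed, each of $\sum\delta p(Z^2-1)$, $A\sum(m-1)\sqrt p\,wZ$, and $A^2\sum(m-1)w^2$ is $O_P(sR)$ by (A.1) and (A.3). The constant $\sum\delta p$ is $O(s^2I)$.

Altogether, $q_t=V+s\Gamma-c_j+o_P(1)$, where $c_j$ is bounded and nonrandom, and
$$\Gamma=-\tfrac12\sum px(Z^2-1)+\beta_0\langle D,W\rangle.$$
The variable $\Gamma$ is independent of $V$ and has variance $\kappa I$. The quadratic coefficients of $\Gamma/\sqrt{\kappa I}$ are uniformly $O(R/\sqrt I)=o(1)$. Its cumulants of order three and higher therefore vanish in the limit, so it is asymptotically standard normal.

Along a subsequence, $q_t-q_0$ now converges to a normal variable $G$ with variance $j^2\zeta^2$. We identify its mean by the time-change argument familiar from tail processes (Basrak and Segers 2009). Reflection shows that $(q_0,q_t)$ is exchangeable. Thus, for $y>0$,
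$$P[V+G>y]=P[V>y,\ V+G>0].$$
Multiplying by $e^y$ and letting $y\to\infty$ gives $Ee^G=1$. Hence $EG=-j^2\zeta^2/2$ along every such subsequence. ∎

### A.4 Joint Exceedances

**Lemma 3.** In the setting of Theorem 2, suppose that in each row $g\Lambda\asymp1$ and $\tau$ converges in $[0,\infty]$. Let $\mathcal E$ and $\mathcal E'$ be the exceedance events of two pixels. Uniformly in their positions, for some $c>0$,
$$gP[\mathcal E\cap\mathcal E']\lesssim\begin{cases}e^{-cs^2\log g}+(\log g)^{-2},&\text{in one row, at distance }sh,\\ (\log g)^{-2},&\text{in different rows.}\end{cases}$$

*Proof.* Primes mark quantities belonging to the second pixel, with sequences centered at that pixel. By (A.2), $I\sim I'\sim\log g$. By (A.1), $\tau$ and $\tau'$ are either both bounded or both divergent. For any symmetric $\mathcal B$,
$$P[\mathcal E\cap\mathcal E']\le P[\mathcal E,\,Y\notin\mathcal B]+P[\mathcal E',\,Y\in\mathcal B].$$
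By (A.8), it suffices to find a test that separates $Y^*$ from $Y^{*\prime}$.

*Bounded $\tau$.* Take $\mathcal B=\{|\langle Y,\mathbf e\rangle|>|\langle Y,\mathbf e'\rangle|\}$, and let $\rho=\langle\mathbf e,\mathbf e'\rangle$. With $z=\sqrt{S+2V}$,
$$\langle Y^*,\mathbf e\rangle=z,\qquad \langle Y^*,\mathbf e'\rangle=\rho z+\langle W,\mathbf e'-\rho\mathbf e\rangle.$$
The last term is centered Gaussian with variance at most $1-\rho^2$. Hence
$$P[Y^*\notin\mathcal B,\ S\ge N/2]\le2e^{-(1-|\rho|)N/8},$$
and the corresponding bound holds for the second pixel. Here $N\asymp N'\asymp\log g$.

The vector $\mathbf e$ is a normalized sample of the function $x/(e^{x^2/2}+\tau)$ on a mesh tending to 0. Consider one row and pass to subsequences. If $s\to0$, Riemann sums show that $(1-\rho)/s^2$ has a positive limit. If $s\to s_0\in(0,\infty]$, then $|\rho|$ has a limit below 1. Thus $1-|\rho|\gtrsim\min(1,s^2)$.

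For different rows, the two limiting functions have different Gaussian rates of decay. They are therefore not proportional at any shift, and their inner product vanishes as the shift grows. Thus $1-|\rho|\gtrsim1$.

*Large $\tau$.* Suppose that $1-p_i\le(1-\eta)(1-p_i')$ on a finite set $J$, where $0<\eta\le1/2$. Define
$$\Upsilon(Y)=\min_y\sum_{i\in J}\frac{(Y_i-y_i)^2}{1-p_i},$$
where $y$ ranges over the span of $p,v,p',v'$. For some $n\ge|J|-4$, the variable $\Upsilon(Y^*)$ is $\chi_n^2$, whereas $(1-\eta)\Upsilon(Y^{*\prime})$ is at least a $\chi^2_n$ variable. So the test $\mathcal B=\{\Upsilon\le(1+\eta/2)n\}$ has both errors at most $e^{-c\eta^2n}$.

In one row, place the pixels at $0$ and $sh>0$, and take $J=\{i:-R\le x_i\le-R/2\}$. On $J$,
$$\frac{1-p}{1-p'}=1-p(1-m)\le1-\tfrac13(1-e^{-sR/2}).$$
Thus $\eta^2n\gtrsim\min(s^2I,N)$.

For different rows, let $h'<h$. By (A.6), $\log\tau'/\log\tau\to(h/h')^{2/3}>1$. Hence $\tau'k_i'\ge2(1+\tau)$ on a set $J$ of order $h'R'$ points around the second pixel. We may take $\eta=1/2$ and $n\asymp N'$. In both cases (A.2) completes the proof. ∎

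### A.5 Proofs of Theorems 1 and 2 and Corollary 1

The marginal tail follows from (A.7), and the limits of $\kappa$ were found in Section A.1. The rest of Theorem 1 is Theorem 2 with one row. It is enough to prove Theorem 2 along subsequences on which each $g\Lambda_l$, each $\tau_l$, and each $\sqrt{\kappa_l\log g}\,\Delta/h_l$ converges in $[0,\infty]$.

First suppose that all the $g\Lambda_l$ have finite positive limits. Let $h_1$ be the largest bandwidth, and put
$$L=\lfloor2h_1\log g/\Delta\rfloor+1\lesssim(\log g)^{3/2}.$$
We claim that in each row
$$P[q_{j\Delta}\le0\text{ for }1\le j\le L\mid q_0>0]=\theta+o(1). \tag{A.13}$$
Let $\zeta$ be the limit of $\sqrt{\kappa\log g}\,\Delta/h$. If $\zeta=\infty$, Lemma 3 shows that both sides tend to 1. Otherwise Lemma 3 bounds the contribution of the indices $j>K$ by a constant times $\sum_{j>K}e^{-cj^2}+o(1)$, and Lemma 2 handles $j\le K$. As in HM, the limiting inequality for $j=1$ implies all the others, and
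$$P[V+\zeta\xi-\zeta^2/2\le0]=2\Phi(\zeta/2)-1.$$
Letting $K\to\infty$ proves (A.13).

Next we remove long-range dependence. Obtain $\tilde q_t$ from $q_t$ by replacing $Y_i$ with 0 whenever $|i-t|>h\log g$. Since
$$2q_0=\frac{\tau\langle kx,Y\rangle^2}{\nu_2(1-\gamma)}+\frac{\tau\langle k,Y\rangle^2}{\nu}-\tau\sum kY^2,$$
we have $E|q_t-\tilde q_t|\lesssim(1+\tau h)e^{-(\log g)^2/4}$. Here $1+\tau h\lesssim(1+\tau)I=g^{o(1)}$. Together with the last assertion of Lemma 1, this shows that $q_t$ and $\tilde q_t$ differ in sign with probability at most $g^{-3/2+o(1)}$. We may therefore use $\tilde q$ in the theorem, in Lemma 3, and in (A.13).

For each $l\le r$ and $j\le g$, consider the indicator that pixel $j$ of row $l$ exceeds its cutoff while the next $L$ pixels of that row do not. The sum of these indicators has mean $g\sum_l\theta_l\Lambda_l+o(1)$. Outside an event of probability $O(L/g)$, it vanishes exactly when the map has no exceedance.

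Call two indicators neighbors if their positions differ by at most $2L$ pixels. Each indicator is independent of the collection of its non-neighbors. By Theorem 1 of Arratia, Goldstein, and Gordon (1989), the probability that the sum vanishes differs from the corresponding Poisson probability by at most $b_1+b_2$. Here $b_1$ sums the products of the means over pairs of neighbors, and $b_2$ sums the joint probabilities over distinct neighbors.

Clearly $b_1\lesssim L/g$. Two indicators in one row are mutually exclusive if they are at most $L$ apart, and otherwise have joint probability $O(g^{-2})$. Lemma 3 covers different rows. Hence
$$b_2\lesssim L/g+L/(\log g)^2\to0,$$
which proves the theorem in this case.

A row with $g\Lambda_l\to0$ has $I_l\to\infty$, and can be discarded by (A.7) and the union bound. If $g\Lambda_l\to\infty$ in some row, increase $\tau_l$ until $g\Lambda_l=K$. The case already proved bounds the probability of no exceedance by $e^{-cK}+o(1)$. Since $K$ is arbitrary, both terms in the theorem tend to 0.

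For the corollary, Theorem 1 forces $g\Lambda\asymp1$, so $I\sim\log g$ by (A.2). By (A.1) and (A.4), the three cases correspond to $\tau\to0$, $\tau\to\tau_0$, and $\tau\to\infty$. Parts (a) and (b) follow from (A.4). In case (c), (A.6) gives $R^3\sim3\log g/h$, and (A.1) gives $\log(u/\sqrt h)\sim R^2/4$. ∎

### A.6 Proof of Theorem 3

We first show that
$$\log(1+H)<F<H\qquad\text{for all }\tau>0. \tag{A.14}$$
Let $\mathbb E$ denote integration against the density $x^2e^{-x^2/2}/\sqrt{2\pi}$, and let $k=e^{-x^2/2}$. Put $\gamma_0=F/\tau=\mathbb E(1+\tau k)^{-1}$ and $y=2^{-3/2}\tau$. Note that $\mathbb Ek=2^{-3/2}$ and $\mathbb Ek^2=3^{-3/2}$.

Jensen's inequality gives $\gamma_0\ge1/(1+y)$, that is, $H\le\tau$. Concavity gives $\log(1+\tau k)>k\log(1+\tau)$ for $x\ne0$, so $F>\log(1+\tau)$. This proves the left inequality.

The right inequality is equivalent to $1-\gamma_0>y\gamma_0^2$, and also to $F+2^{-3/2}F^2<\tau$. By Cauchy–Schwarz, $1-\gamma_0\ge y/(1+by)$ with $b=8/3^{3/2}$. This suffices when $y<(2-b)/(b-1)^2$, which covers $\tau\le4.45$. For $\tau>4.45$, the bound $\log(1+z)\le.805\sqrt z$ gives $F\le.805\sqrt{2\tau}$, and so
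$$F+2^{-3/2}F^2\le1.139\sqrt\tau+.4583\,\tau<\tau.$$

Now let $u=C_f=u(\tau)$, let $t_f$ have distribution $G_f$, and put $\Xi=\Lambda/P[|t_f|>u]$. By the definition of $C_f$,
$$g\theta\Lambda\sim-2\log(1-\alpha/2)\,(\theta/\theta_0)\,\Xi .$$
The ratio $\theta/\theta_0$ is bounded away from 0 and $\infty$, and tends to 1 if $\tau\to0$. By Theorem 1, it remains to find the limit of $\log\Xi$.

The Student density gives two standard estimates:
$$P[|t_f|>u]\gtrsim\{1+(u+1)^2/f\}^{-(f+1)/2}, \tag{A.15}$$
$$P[|t_f|>u]\sim\sqrt{2/\pi}\;u^{-1}(1+u^2/f)^{-f/2}\quad\text{if }u\to\infty,\ u^2/f\to0. \tag{A.16}$$
Both are read as limits when $f=\infty$. The first implies that $u^2\gtrsim\log g$.

Inverting the series $F=\sum_{j\ge1}(-1)^{j-1}\tau^j/j^{3/2}$ gives $H=F+a_1F^2+a_2F^3+O(F^4)$, and hence
$$F=H-a_1H^2+(2a_1^2-a_2)H^3+O(H^4).$$
If $u^2/\nu\to0$ and $u^2/f\to0$, then $\tau\to0$, and (A.4), (A.5), and (A.16) yield
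$$\log\Xi=\frac{u^4}4\Big(\frac1{c_*\nu}-\frac1f\Big)+u^6\Big(\frac1{6f^2}-\frac{2a_1^2-a_2}{2\nu^2}\Big)+O\Big(\frac{u^8}{\nu^3}+\frac{u^8}{f^3}\Big)+o(1). \tag{A.17}$$

*Parts (a) and (c).* Here $f/\log g\to\infty$, so $u^2\sim2\log g$ by (A.16). Both limits follow from (A.17).

*Part (b).* Pass to a subsequence on which $\tau$ converges in $[0,\infty]$. We must show that $\log\Xi\to\infty$ for $f=\infty$, and $\log\Xi\to-\infty$ for the stated finite $f$.

If $\tau\to0$, this follows from (A.17), because $u^4/\nu\to\infty$ and $c_*>1$.

If $\tau\to\tau_0\in(0,\infty)$, then $\nu\to\infty$ and $\log\Lambda\sim-\nu F/2$. The logarithm of the normal tail is asymptotic to $-\nu H/2$. By (A.15), that of the Student tail is at least $-\frac12\nu\log(1+H)-o(\nu)$. Now apply (A.14).

If $\tau\to\infty$, then $-\log\Lambda\asymp hR^3$. The negative logarithm of the normal tail has the larger order $h\tau/R^3$. That of the Student tail is $O(hR^2)$ by (A.15). This case includes fixed $h$ and $f$.

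*Part (d).* Let $h\to\infty$ through the integers, and take $\Delta=h$. Choose distinct $\varepsilon_1,\varepsilon_2\in(0,K^{-2/3}]$, and consider the two sequences $g=\lfloor\exp(\varepsilon_j\nu^{2/3})\rfloor$. Suppose that the size tends to $\Psi(0)$ along both.

Corollary 1 then gives $u^2\sim2\varepsilon_j\nu^{2/3}$ and $\tau\to0$, so $\Xi\to1$. We must have $u^2/f\to0$. Otherwise (A.15) would make the Student tail at least $g^{-1+c}$ along a subsequence, whereas it is of order $1/g$.

Thus (A.17) applies. Since $u^4/\nu\to\infty$, it forces $f\sim c_*\nu$. The remainder in (A.17) then vanishes, and we obtain
$$\nu^{4/3}\Big(\frac1{c_*\nu}-\frac1{f(h)}\Big)\to c_\dagger\varepsilon_j,\qquad j=1,2.$$
The left side does not depend on $j$, and $c_\dagger\ne0$. This is a contradiction. ∎

### A.7 Proof of Theorem 4

*Part (a).* Let $\tau=\tau_-$ and $\beta_0=\sqrt{N/Q}$. For the alternative (8),
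$$2q_0(\mu)=\beta_0^2Q=N=\tau\sum k\sigma^2,$$
which says that $\mathcal T_0=u(\tau)$. Also
$$\max_ik_i\sigma_i^2/B_0\le1/N\lesssim(\log g)^{-1/3}.$$
So for large $g$, the translate of (8) to any pixel belongs to $\mathcal A(u(\tau_-))$.

Under (8), the log likelihood ratio of coordinate $i$ against $N(0,1)$ is distributed as
$$\tfrac12\Big[\log(1+\tau k_i)+\beta_0^2p_ix_i^2-p_i\big(Z_i-\beta_0x_i\sqrt{1-p_i}\big)^2\Big].$$
The means are nonnegative and sum to $I$. The variances sum to at most $N/2+\beta_0^2Q\le3I$.

The means over $|i|>h\log g$ sum to $O(\tau he^{-(\log g)^2/4})=o(1)$. By Pinsker's inequality, resetting those coordinates to $N(0,1)$ changes the law by $o(1)$ in total variation. We work with these truncated alternatives.

Put $L=\lfloor2h\log g/\Delta\rfloor+1$, and center one alternative at every $L$th pixel. This gives $n=\lfloor g/L\rfloor=g^{1-o(1)}$ alternatives with disjoint windows. Their likelihood ratios $\mathcal L_1,\dots,\mathcal L_n$ are iid under the null hypothesis.

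We finish by showing that their average tends to 1, the standard route to such bounds (compare Dümbgen and Spokoiny 2001). Let $\mathcal L_j'=\mathcal L_j\mathbf 1\{\mathcal L_j\le g^{1-\varepsilon/2}\}$. Chebyshev's inequality under the $j$th alternative gives $E\mathcal L_j'\to1$. Moreover,
$$\operatorname{var}\Big(n^{-1}\sum\mathcal L_j'\Big)\le g^{1-\varepsilon/2}/n\to0.$$
Hence $n^{-1}\sum\mathcal L_j\to1$ in $L^1$. The average power of any test therefore exceeds its size by $o(1)$.

*Part (b).* Take a pixel satisfying (7). Then $\mathrm{RSS}_t(Y)$ is at most the weighted sum of squares of $Y$ about the line fitted to $\mu$. That sum has mean $B_t$ and variance at most $4B_t^2/(\log g)^{1/4}$.

The numerator $\nu_2\hat b_t$ has variance at most $B_t$ and squared mean of order $\mathcal T_t^2B_t$. Since $u(\tau_+)\to\infty$, it follows that
$$|T_t|\ge(1-o_P(1))\,u(\tau_+),$$
uniformly over the class. Finally, the calculations for Corollary 1, with $\log g$ replaced by $(1+\varepsilon)\log g$, show in each of the three regimes that $\liminf u(\tau_+)/u(\tau_\alpha)>1$. ∎
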